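# Unavoidable Zero Eigenvalues and the Limits of $\mathcal H_2$ Model Order Reduction for Quadratic-Bilinear Control Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** The $\mathcal H_2$ theory of Benner, Goyal and Gugercin for quadratic-bilinear (QB) systems needs a Hurwitz matrix $A$, but rewriting a stable nonlinear system in QB form often creates zero eigenvalues. We determine how far a better QB form can repair this. We consider analytic systems that start at an equilibrium, have a Hurwitz linearization and admit a QB realization.

First, the least number of zero eigenvalues over all QB realizations is a defect $\delta$, the transcendence degree of the observation field minus the Lie rank. Next, if $\delta>0$, every QB realization has infinite $\mathcal H_2$-norm, and no QB model of order below $\delta$, stable or not, has a finite $\mathcal H_2$ error. In contrast, any prescribed truncation of the norm can be made finite.

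For the RC ladder with $\nu$ capacitors and $\nu$ diodes we obtain $\delta=\nu$. The least order of a QB model at finite $\mathcal H_2$ distance from some QB realization is exactly $2\nu$, the order of the unreduced lifted system. One additional state makes the three-kernel truncated norm finite, without any shift.

## 1. Introduction

Model order reduction (MOR) replaces a large dynamical system by a small one with nearly the same input-output behavior. Methods that minimize a system norm are attractive because they need no training inputs. The $\mathcal H_2$-norm has served this purpose for linear systems [10] and bilinear systems [3, 8]. In this article, we ask how far it reaches for nonlinear systems

$$
S:\qquad \dot\xi=X_0(\xi)+\sum_{k=1}^m X_k(\xi)u_k,\qquad y=h(\xi),\qquad \xi(0)=0. \tag{1.1}
$$

Here $\xi\in\mathbb R^{n_0}$, $y\in\mathbb R^p$, all data are analytic near $0$, $X_0(0)=0$ and $h(0)=0$. We call $J=DX_0(0)$ the *linear part*, and we call $S$ *stable* if $J$ is Hurwitz.

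With auxiliary variables, many such systems can be *lifted* [11] to the QB form

$$
\Sigma:\qquad \dot x=Ax+H(x\otimes x)+\sum_{k=1}^mN_kxu_k+Bu,\qquad y=Cx,\qquad x(0)=0, \tag{1.2}
$$

where $x\in\mathbb R^n$. Benner, Goyal and Gugercin [4] defined an $\mathcal H_2$-norm for (1.2) as an infinite series over Volterra kernels. To obtain a tractable problem they kept three kernels, derived optimality conditions for this truncated norm, and proposed the algorithm TQB-IRKA.

Their theory assumes that $A$ is Hurwitz. The assumption fails for their RC ladder example, whose lifted matrix has zero eigenvalues although the circuit is stable. They therefore compute the reduction bases from $A-0.01I$. It is natural to ask whether another lifting would avoid the shift, and whether the full norm could then replace the truncated one.

For polynomial nonlinearities, the zero eigenvalues can be removed. Kramer and Willcox [13] do so by adding multiples of the relations that define the auxiliary variables. Cai and Pogudin [5] prove that every polynomial ODE has a quadratization that keeps its Hurwitz equilibria Hurwitz, and Cai and Zardini [6] optimize the gains in this construction. Recently, Redmann [16] has linked the Gramians of (1.2) to output bounds, with a stability assumption in the infinite-horizon case. None of these works decides which zero eigenvalues can be removed when the nonlinearity is not polynomial.

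Our answer uses two classical invariants. The Lie rank $\rho$ is the least order of an analytic realization [9]. The transcendence degree $\tau$ of the observation field governs the order of polynomial and rational realizations [1, 14, 19]. We show that their difference is visible in the spectrum of $A$.

Section 2 collects the algebraic tools. In Section 3, we prove three results for a stable system that has a QB realization.

1. The least number of zero eigenvalues over all QB realizations, of any order, is $\delta=\tau-\rho$ (Theorems 3.1 and 3.2).
2. Some QB realization has a finite $\mathcal H_2$-norm, after scaling, if and only if $\delta=0$ (Corollary 3.5). A finite $\mathcal H_2$ error requires reduced order at least $\delta$, and observable exponentials can force twice as much (Theorem 3.6).
3. Any prescribed truncation of the norm can be made finite (Theorem 3.7). For the truncation in [4] and liftings of the usual block form, $p$ additional states suffice (Theorem 3.8).

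In Section 4, we compute the defect for examples, including the RC ladder. Section 5 gives conclusions.

**Notation:**

- $e_k$ is a unit vector, $d\varphi$ is the gradient written as a row, and $d_0\mathcal F=\{d\varphi(0):\varphi\in\mathcal F\}$.
- Vector fields act as derivations, $X\varphi=d\varphi\,X$, and $[X,Y]=XY-YX$.
- For a word $w=(k_1,\dots,k_l)$ over $\{0,\dots,m\}$, possibly empty, $X_w=X_{k_1}\cdots X_{k_l}$.
- A set of functions is *invariant* if each $X_k$ maps it into itself.
- As in [4], $H$ is taken to be symmetric: $H(a\otimes b)=H(b\otimes a)$.

## 2. Lie Derivatives and their Properties

Two systems of the form (1.1) with the same $m$ and $p$ are *equivalent* if their coefficients $(X_wh)(0)$ agree for all $w$. By the Chen–Fliess expansion [12, Ch. 3], this means that for each bound on the inputs, the outputs agree on some interval $[0,T]$ for all piecewise continuous inputs within that bound.

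A *realization* of $S$ is any system equivalent to it. It starts at an equilibrium placed at the origin, but it need not contain the state of $S$.

Let $\mathcal O$ be the real span of the functions $X_wh_j$. Let $\mathfrak g$ be the Lie algebra generated by $X_0,\dots,X_m$, and put $\mathcal L=\{Y(0):Y\in\mathfrak g\}$. Since $X_0(0)=0$,

$$
d(X_0\varphi)(0)=d\varphi(0)J,\qquad [Y,X_0](0)=JY(0). \tag{2.1}
$$

In particular, $J\mathcal L\subset\mathcal L$.

**Lemma 2.1.** *Let $\mathfrak P$ be the set of analytic germs $\varphi$ with $(X_w\varphi)(0)=0$ for all $w$. Then $\mathfrak P$ is an invariant prime ideal, and it contains every invariant set of germs that vanish at $0$. If the linearization of $S$ is controllable, then $\mathcal L=\mathbb R^{n_0}$ and $\mathfrak P=0$.*

*Proof.* Invariance and the containment follow from the definition.

Let $\Phi_w(t_1,\dots,t_l)$ be the point reached from $0$ by following $X_{k_1}$ for time $t_1$, then $X_{k_2}$ for time $t_2$, and so on. The derivatives of $\varphi\circ\Phi_w$ at $t=0$ are the numbers $(X_{k_1}^{j_1}\cdots X_{k_l}^{j_l}\varphi)(0)$. Hence $\varphi\in\mathfrak P$ exactly when all germs $\varphi\circ\Phi_w$ vanish, and $\mathfrak P$ is a proper ideal. If $\varphi\circ\Phi_w$ and $\psi\circ\Phi_{w'}$ are nonzero, then so are $\varphi\circ\Phi_{ww'}$ and $\psi\circ\Phi_{ww'}$, and so is their product. Thus $\mathfrak P$ is prime.

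The space $\mathcal L$ is $J$-invariant and contains the vectors $X_k(0)$, so controllability gives $\mathcal L=\mathbb R^{n_0}$. Suppose that $\mathfrak P$ then had a nonzero element, and take one with least order of vanishing. A suitable $Y\in\mathfrak g$ would lower this order by one, contradicting invariance. ∎

**Definition 2.2.** The *observation field* $\mathbb F$ is the fraction field of the algebra generated by $\mathcal O$ modulo $\mathfrak P$, and $\tau$ is its transcendence degree over $\mathbb R$. Let $\mathcal M$ be the space of restrictions to $\mathcal L$ of the covectors in $d_0\mathcal O$. The *Lie rank* is $\rho=\dim\mathcal M$, and $J_{\min}$ is the operator induced on $\mathcal M$ by $c\mapsto cJ$. The *defect* is

$$
\delta=\tau-\rho .
$$

These objects depend only on the equivalence class. By the product rule, the coefficients $(X_wh)(0)$ decide whether a polynomial in the functions $X_wh_j$ lies in $\mathfrak P$. Equivalent systems therefore have isomorphic observation fields, and the isomorphism commutes with the $X_k$.

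The same coefficients determine $d(X_wh_j)(0)Y(0)=(YX_wh_j)(0)$ for each iterated bracket $Y$. They therefore determine $\rho$ and, by (2.1), the similarity class of $J_{\min}$. The eigenvalues of $J_{\min}$ are eigenvalues of $J$, so $J_{\min}$ is Hurwitz when $S$ is stable.

**Example 2.3.** For $\dot\xi=-\xi-(e^\xi-1)+u$ with $y=\xi$, we have $\mathbb F=\mathbb R(\xi,e^\xi)$ and $\delta=1$. For $\dot\xi=-(e^\xi-1)+u$ with $y=e^\xi-1$, we have $\mathbb F=\mathbb R(e^\xi)$ and $\delta=0$. The second system has the Hurwitz QB realization $\dot y=(1+y)(u-y)$.

For the rest of this section, the system has state $x\in\mathbb R^n$ and linear part $A$, and its data lie in a ring $R$. This ring is either $\mathbb R[x]$ or the ring of rational functions defined at $0$. We put $\mathfrak p=\mathfrak P\cap R$ and let $K$ be the fraction field of $R/\mathfrak p$, so that $\mathbb F\subset K$.

The next lemma lets us read ranks over $K$ at the single point $0$. It is an algebraic form of the familiar fact that invariant distributions have constant rank along orbits. Seidenberg's theorem that derivations preserve the singular locus [18] is closely related.

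**Lemma 2.4.** *Let $\mathcal V\subset R^l$ and $M_0,\dots,M_m\in R^{l\times l}$ satisfy $X_kv+M_kv\in\mathcal V$ for all $v\in\mathcal V$ and all $k$. Suppose that the values $v(0)$ span a space of dimension $a$. Then all minors of order $a+1$ formed from vectors in $\mathcal V$ lie in $\mathfrak p$, and $\mathcal V$ has rank $a$ over $K$.*

*Proof.* For $\omega=v_1\wedge\dots\wedge v_{a+1}$, the product rule gives

$$
X_k\omega=\sum_i v_1\wedge\dots\wedge(X_kv_i+M_kv_i)\wedge\dots\wedge v_{a+1}
-\sum_i v_1\wedge\dots\wedge M_kv_i\wedge\dots\wedge v_{a+1}.
$$

The last sum is the image of $\omega$ under an $R$-linear map. Hence the ideal generated by the minors is invariant. Its elements vanish at $0$, so it lies in $\mathfrak p$. On the other hand, some minor of order $a$ is nonzero at $0$ and thus lies outside $\mathfrak p$. ∎

The lemma applies to $\mathcal V=\mathfrak g$, because $X_kY-(DX_k)Y=[X_k,Y]$, where $X_k$ acts on the components of $Y$. It also applies to the gradients of any invariant subset of $R$, because $X_k\nabla\varphi+(DX_k)^T\nabla\varphi=\nabla(X_k\varphi)$.

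We use the following facts about a finitely generated field extension $K/K'$ in characteristic zero [20, Ch. VIII, §5]. A derivation of $K$ that vanishes on $K'$ can be prescribed arbitrarily on a transcendence basis and is determined by those values. Consequently, the $K$-space $\operatorname{Der}(K/K')$ of such derivations has dimension $\operatorname{trdeg}(K/K')$.

**Lemma 2.5.**

(a) *Let $\mathcal F$ be an invariant real subspace with $\mathfrak p\subset\mathcal F\subset R$, and let $K_{\mathcal F}\subset K$ be the field that it generates over $\mathbb R$. Then*

$$
\operatorname{trdeg}(K/K_{\mathcal F})=\dim_K\operatorname{Der}(K/K_{\mathcal F})=n-\dim d_0\mathcal F .
$$

(b) *The space $\mathcal T=\{v\in\mathbb R^n: cv=0\text{ for all }c\in d_0\mathfrak p\}$ satisfies $A\mathcal T\subset\mathcal L\subset\mathcal T$.*

*Proof.* (a) The map $\partial\mapsto(\partial x_1,\dots,\partial x_n)^T$ identifies $\operatorname{Der}(K/K_{\mathcal F})$ with the vectors in $K^n$ annihilated by all $d\varphi$, $\varphi\in\mathcal F$. By Lemma 2.4, these rows have rank $\dim d_0\mathcal F$ over $K$.

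(b) If $\varphi\in\mathfrak p$ and $Y\in\mathfrak g$, then $d\varphi(0)Y(0)=(Y\varphi)(0)=0$. Thus $\mathcal L\subset\mathcal T$.

Now choose $Y_1,\dots,Y_a\in\mathfrak g$ whose values at $0$ form a basis of $\mathcal L$. By Lemma 2.4, the components of $Y_1\wedge\dots\wedge Y_a\wedge X_0$ lie in $\mathfrak p$. Their derivatives at $0$ in any direction $v\in\mathcal T$ therefore vanish. Since $X_0(0)=0$, this says that

$$
Y_1(0)\wedge\dots\wedge Y_a(0)\wedge Av=0 .
$$

Hence $Av\in\mathcal L$. ∎

## 3. Zero Eigenvalues and the $\mathcal H_2$-Norm for QB Realizations

We first count the zero eigenvalues that no realization can avoid. We then derive the consequences for the norm and for reduced models, and finally turn to truncated norms.

### 3.1. The least number of zero eigenvalues

**Theorem 3.1.** *Consider a realization of $S$ of order $n$ whose data are polynomial, or rational and defined at $0$. Let $A$ be its linear part. Then $n\ge\tau$,*

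$$
\dim\ker A\ge\delta,
$$

*and $\lambda^\delta\det(\lambda I-J_{\min})$ divides $\det(\lambda I-A)$.*

The inequality $n\ge\tau$ is classical and is included for later use.

*Proof.* Define three spaces of row vectors:

$$
\mathcal P=d_0\mathfrak p,\qquad \mathcal G=d_0(\mathfrak p+\mathcal O),\qquad
\mathcal K=\{c\in\mathcal G: c\mathcal L=0\}.
$$

Lemma 2.5(b) gives $\mathcal P\subset\mathcal K\subset\mathcal G$. By (2.1), each of these spaces is preserved by $c\mapsto cA$.

Apply Lemma 2.5(a) to $\mathfrak p$ and to $\mathfrak p+\mathcal O$, which generate the fields $\mathbb R$ and $\mathbb F$. Subtracting the results gives

$$
\dim\mathcal G-\dim\mathcal P=\tau .
$$

In particular, $n\ge\tau$. Restriction to $\mathcal L$ identifies $\mathcal G/\mathcal K$ with $\mathcal M$, and the induced operator with $J_{\min}$. Therefore $\dim\mathcal K-\dim\mathcal P=\delta$.

Let $c\in\mathcal K$. Since $A\mathcal T\subset\mathcal L$, the row $cA$ annihilates $\mathcal T$ and so belongs to $\mathcal P$. Thus $c\mapsto cA$ maps $\mathcal K$ into a space whose dimension is smaller by $\delta$. This proves $\dim\ker A\ge\delta$.

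It also shows that $A$ acts as zero on $\mathcal K/\mathcal P$. Its characteristic polynomial on $\mathcal G/\mathcal P$ is therefore $\lambda^\delta\det(\lambda I-J_{\min})$. ∎

The bound is attained for every stable system that has a QB realization.

**Theorem 3.2.** *Let $S$ be stable and have a QB realization. Then it has a QB realization in which zero has algebraic and geometric multiplicity $\delta$ as an eigenvalue of $A$, and all other eigenvalues have negative real part.*

*Proof.* See Appendix A. ∎

**Remark 3.3.** Input-independent constraints of index one do not avoid the lower bound. Consider a polynomial, control-affine descriptor realization

$$
\dot x_1=F(x,u),\qquad 0=G(x),
$$

with equilibrium $0$ and with $\partial G/\partial x_2$ invertible there. Replacing the constraint by $\frac{d}{dt}G=-G$, as in Baumgarte's method [2], gives a rational realization. Its linear part has the same kernel as the descriptor matrix $A=D_x(F,G)(0)$. Hence $\dim\ker A\ge\delta$ here too.

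### 3.2. $\mathcal H_2$-norm of QB realizations

We recall the kernels of [4], indexed by plane trees. Each node carries its own time variable $t\ge0$ and a vector, defined as follows:

- a leaf with label $k$ carries $e^{At}Be_k$;
- a node with label $k$ and one child carrying $b$ carries $e^{At}N_kb$;
- a node with two children carrying $b$ and $b'$ carries $e^{At}H(b\otimes b')$.

The columns of $g_i(t_1,\dots,t_i)$ are the root vectors of the labeled trees with $i$ nodes, and $f_i=Cg_i$. For arbitrary $A$, we read the norm as

$$
\|\Sigma\|_{\mathcal H_2}^2=\sum_{i\ge1}\int_{[0,\infty)^i}\|f_i\|_F^2\;\in[0,\infty].
$$

The truncated norm of [4] keeps only

$$
Ce^{At_1}B,\qquad Ce^{At_2}N_ke^{At_1}B,\qquad Ce^{At_3}H(e^{At_2}B\otimes e^{At_1}B). \tag{3.1}
$$

*Scaling* means replacing $(H,N_k)$ by $(\gamma H,\gamma N_k)$ with $\gamma>0$. It multiplies each kernel entry by a power of $\gamma$, so it does not affect the square integrability of an individual kernel.

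A finite norm does not by itself make $A$ Hurwitz, since some modes may never appear in the kernels. The next lemma removes such modes by a Kalman-type reduction. Compare the removal of Gramian kernels in [16].

**Lemma 3.4.** *If the first $n2^n$ kernels of a QB system of order $n$ are square integrable, then it is equivalent to a QB system with Hurwitz linear part, possibly of order zero.*

*Proof.* Let $\mathcal B_j$ be the span of all root vectors of trees with at most $j$ levels. This increasing chain starts at $\mathcal B_0=0$, and each term determines the next. It is therefore constant from $\mathcal B=\mathcal B_n$ on, and $\mathcal B$ is spanned by trees with fewer than $2^n$ nodes. The space $\mathcal B$ contains the range of $B$ and $H(\mathcal B\otimes\mathcal B)$, and it is preserved by $A$ and the $N_k$.

Next, let $\mathcal C_0$ be spanned by the rows of $Ce^{At}$, $t\ge0$. Obtain $\mathcal C_{j+1}$ from $\mathcal C_j$ by adjoining the rows

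$$
cN_ke^{At},\qquad cH(b\otimes e^{At}),\qquad c\in\mathcal C_j,\quad b\in\mathcal B,\quad t\ge0 .
$$

This chain is constant from $\mathcal C=\mathcal C_{n-1}$ on.

Take spanning elements $c\in\mathcal C$ and $b\in\mathcal B$ built in this way. Each step in the construction of $c$ adds at most $2^n$ nodes. Thus $s\mapsto ce^{As}b$ is an entry of some $f_i$ with $i\le n2^n$, with one time variable shifted by $s$ and the others fixed.

In that variable, the entry is an exponential polynomial. By Fubini's theorem, it is square integrable for almost all values of the other variables. The coefficients of its nondecaying terms then vanish almost everywhere, and by continuity everywhere. Consequently,

$$
ce^{As}b\to0\quad(s\to\infty)\qquad\text{for all }c\in\mathcal C,\ b\in\mathcal B. \tag{3.2}
$$

The space $\mathcal U=\{b\in\mathcal B:\mathcal Cb=0\}$ lies in $\ker C$, is preserved by $A$ and the $N_k$, and contains $H(\mathcal B\otimes\mathcal U)$. The system therefore induces a QB system on $\mathcal B/\mathcal U$ with the same output. Since $\mathcal C$ separates the points of this quotient, (3.2) shows that its linear part is Hurwitz. ∎

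**Corollary 3.5.** *Let $S$ be stable and have a QB realization. The following are equivalent:*

1. *$\delta=0$.*
2. *Some QB realization has a Hurwitz matrix $A$.*
3. *Some QB realization has finite $\mathcal H_2$-norm after scaling.*

*If $\delta>0$, then in every QB realization of order $n$, one of the first $n2^n$ kernels is not square integrable.*

*Proof.* Theorem 3.2 gives (1)⇒(2). Lemma 3.4 and Theorem 3.1 give (3)⇒(1) and the last assertion.

For (2)⇒(3), note that there are at most $3^i$ unlabeled trees with $i$ nodes. Hence $\int\|f_i\|_F^2\le c^i$ for some constant $c$. Each tree has at least $(i-1)/2$ inner nodes, so scaling by $\gamma\le1$ improves the bound to $\gamma^{i-1}c^i$. This is summable for small $\gamma$. ∎

Replacing $A$ by $A-\sigma I$ multiplies $f_i$ by $e^{-\sigma(t_1+\dots+t_i)}$. If $\delta>0$, monotone convergence shows that the norm of the shifted system tends to infinity as $\sigma\downarrow0$, for every fixed realization and scaling.

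### 3.3. Lower bounds on the reduced order

A system of infinite norm might still be approximated with finite error, if the reduced model reproduces its nondecaying part. We now bound the order of any such model. As in [4], the error system $\Sigma-\widehat\Sigma$ runs both systems on the same input and has output $y-\widehat y$.

**Theorem 3.6.** *Let $\Sigma$ be any QB realization of $S$, and let $\widehat\Sigma$ be any QB system of order $r$, stable or not. Suppose that $\|\Sigma-\widehat\Sigma\|_{\mathcal H_2}<\infty$ after some scaling of the error system.*

(a) *Then $r\ge\dim\ker\widehat A\ge\delta$.*

(b) *Suppose also that the linearization of $S$ is controllable. If $\mathbb F$ contains $s_1,\dots,s_q$ and $e^{s_1},\dots,e^{s_q}$, where the $s_i$ are analytic germs with linearly independent differentials at $0$, then $r\ge2q$.*

*Proof.* By Lemma 3.4, the error system is equivalent to a QB system $\Sigma_e$ with Hurwitz linear part $A_e$. Running $\widehat\Sigma$ and $\Sigma_e$ in parallel and adding their outputs gives a QB realization $\Sigma_+$ of $S$. Its linear part is $\operatorname{diag}(\widehat A,A_e)$, so Theorem 3.1 proves (a).

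Part (b) is proved in Appendix B, by showing that every $s_i$ and $e^{s_i}$ is algebraic over the field generated by the $r$ reduced states. ∎

### 3.4. Realizations with a finite truncated $\mathcal H_2$-norm

The obstruction can be moved beyond any fixed number of kernels.

**Theorem 3.7.** *Let $S$ be stable and have a QB realization. For every $\ell\ge1$, it has a QB realization whose kernels $f_1,\dots,f_\ell$ are square integrable.*

*Proof.* See Appendix C. ∎

When $\delta>0$, Corollary 3.5 forces the order of these realizations to grow with $\ell$. For the kernels (3.1), however, little is needed. We consider the block form that commonly results from lifting [13, §3.1]:

$$
\dot\xi=J\xi+A_{12}z+B_1u,\qquad \dot z=F(\xi,z,u),\qquad y=C_1\xi. \tag{3.3}
$$

Here $F$ contains only terms quadratic in $(\xi,z)$ or bilinear in $(\xi,z)$ and $u$. The auxiliary state stands for an analytic function

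$$
z=\psi(\xi)=\Psi(\xi,\xi)+O(\|\xi\|^3),
$$

with $\Psi$ symmetric and bilinear. This means that, identically near the origin,

$$
D\psi(\xi)\bigl(J\xi+A_{12}\psi(\xi)+B_1u\bigr)=F(\xi,\psi(\xi),u). \tag{3.4}
$$

**Theorem 3.8.** *Assume (3.3) and (3.4), with $J$ Hurwitz. There is an equivalent QB system with at most $p$ additional states whose truncated $\mathcal H_2$-norm is finite. Its kernels (3.1) are also those of a QB system with Hurwitz linear part.*

*Proof.* Put $L=-C_1J^{-1}A_{12}$. Choose $L_0$ of full row rank, at most $p$, with $\ker L_0=\ker L$. Let $L_0^+$ be a right inverse, and put $Q(\xi)=L_0\Psi(\xi,\xi)$.

We adjoin $\zeta=Q(\xi)$ as a state, as is done for quadratic outputs in [15]. We then insert a stabilizing term of the kind used in [13] into two equations:

$$
\begin{aligned}
\dot\xi&=J\xi+A_{12}z+B_1u,\\
\dot z&=F(\xi,z,u)-L_0^+\bigl(\zeta-Q(\xi)\bigr),\\
\dot\zeta&=2L_0\Psi(\xi,\,J\xi+A_{12}z+B_1u)-\bigl(\zeta-Q(\xi)\bigr).
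\end{aligned}
$$

This system is QB. Its solution from zero is $(\xi,\psi(\xi),Q(\xi))$, so its output is unchanged. Denote its matrices by $A,H,N_k,B,C$. The matrix $e^{At}B$ has blocks $(e^{Jt}B_1,0,0)$ and decays exponentially.

The terms of degree two in (3.4) give $F(\xi,0,u)=2\Psi(\xi,J\xi+B_1u)$. Hence the right-hand side for $L_0z-\zeta$ vanishes when $z=0$. By the symmetry of $H$, the columns of $N_ke^{At}B$ and $H(e^{At}B\otimes e^{At'}B)$ therefore lie in

$$
\mathcal E=\{(\xi,z,\zeta):L_0z=\zeta\}.
$$

Start the linear flow $e^{At}$ at $(\xi_0,z_0,\zeta_0)\in\mathcal E$. Then $\zeta\to0$ and $z\to z_\infty=z_0-L_0^+\zeta_0\in\ker L$. It follows that $C_1\xi\to Lz_\infty=0$. All limits are approached exponentially, so the kernels (3.1) are square integrable.

Finally, the zero eigenvalue of $A$ is semisimple and all other eigenvalues are stable. Its spectral projector $\Pi=\lim_{t\to\infty}e^{At}$ satisfies $\Pi B=0$ and $C\Pi\mathcal E=0$. Since

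$$
e^{(A-\Pi)t}=e^{At}+(e^{-t}-1)\Pi,
$$

replacing $A$ by the Hurwitz matrix $A-\Pi$ leaves (3.1) unchanged. ∎

By the last assertion, the optimality conditions of [4] apply to the truncated approximation problem for this realization.

## 4. Examples

We now evaluate the bounds. All statements in this section are exact.

### 4.1. Liftings that keep the state

A lifting that retains $\xi$ among its variables is a realization of (1.1) with $h(\xi)=\xi$.

**Proposition 4.1.** *Suppose that the linearization of $S$ is controllable and that $\xi_1,\dots,\xi_{n_0}\in\mathbb F$. Then $\mathbb F$ is generated over $\mathbb R(\xi)$ by the components of $h,X_0,\dots,X_m$ and all their partial derivatives. If $h(\xi)=\xi$, then $\delta=\operatorname{trdeg}(\mathbb F/\mathbb R(\xi))$.*

*Proof.* By Lemma 2.1, $\mathbb F$ is a field of meromorphic germs, and it is clearly contained in the field described. It is preserved by each $Y\in\mathfrak g$ and so contains the components $Y\xi_i$.

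Some $n_0$ elements of $\mathfrak g$ are independent at $0$. By Cramer's rule, every $\partial/\partial\xi_i$ is an $\mathbb F$-linear combination of them and thus preserves $\mathbb F$. This proves the reverse inclusion. If $h(\xi)=\xi$, then $\rho=n_0$, which gives the formula for $\delta$. ∎

Thus, with a controllable linearization, a state-preserving QB lifting can be Hurwitz only if all the vector fields are algebraic functions of $\xi$.

For instance, take $\dot\xi=J\xi+(\sin\xi-\xi)+Bu$ and $y=\xi$, with $J$ Hurwitz and $(J,B)$ controllable. All nonlinear operations are componentwise. Here $\delta=n_0$. The lifting $z=\sin\xi-\xi$, $w=\cos\xi-1$ has

$$
\dot z=w\,\dot\xi,\qquad \dot w=-(z+\xi)\,\dot\xi,
$$

and hence $2n_0$ zero eigenvalues. Subtracting the vanishing expression $2w+w^2+(z+\xi)^2$ from $\dot w$ removes half of them. By Theorem 3.1, no polynomial realization removes more.

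### 4.2. The RC ladder with diodes

Let $v\in\mathbb R^\nu$ be the node voltages. Define the branch voltages $s=\Gamma v$ by $s_1=v_1$ and $s_i=v_{i-1}-v_i$ for $i\ge2$. The circuit is

$$
\dot v=-\Gamma^T\phi(\Gamma v)+e_1u,\qquad y=v_1,\qquad
\phi_i(s_i)=s_i+\alpha_i(e^{40s_i}-1), \tag{4.1}
$$

where $\alpha_i\in\{0,1\}$ records whether branch $i$ contains a diode. The usual benchmark [11] has a diode in every branch, and [4] uses $\nu=500$.

**Theorem 4.2.** *If the ladder (4.1) has $q$ diodes, then $\rho=\nu$, $\tau=\nu+q$ and $\delta=q$. For $q=\nu$, the following hold.*

1. *Every QB realization has at least $2\nu$ states and $\dim\ker A\ge\nu$. One realization attains both bounds.*
2. *Every QB realization has infinite $\mathcal H_2$-norm, for every scaling.*
3. *The least order of a QB system at finite $\mathcal H_2$ distance from some QB realization is $2\nu$.*
4. *A QB realization of order $2\nu+1$ has finite truncated $\mathcal H_2$-norm.*

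*Proof.* The matrix $J=-\Gamma^T\operatorname{diag}(1+40\alpha_i)\Gamma$ is negative definite and tridiagonal, with nonzero entries next to the diagonal. The linearization is therefore stable, controllable and observable. Hence $\mathfrak P=0$ and $\rho=\nu$.

Write $\partial_i=\partial/\partial v_i$ and $F_i=X_0v_i$. We show by induction that $v_1,\dots,v_i\in\mathbb F$ and that $\partial_1,\dots,\partial_i$ preserve $\mathbb F$. This holds for $i=1$, since $y=v_1$ and $X_1=\partial_1$.

Assume the claim for some $i<\nu$. Every exponential $E$ occurring in $F_i$ satisfies $\partial_i^2E=1600E$. Therefore

$$
F_i-\tfrac1{1600}\,\partial_i^2F_i=v_{i+1}+(\text{an affine function of }v_1,\dots,v_i),
$$

which gives $v_{i+1}\in\mathbb F$. Moreover, the derivation

$$
[\partial_i,X_0]=\sum_{j\le i+1}(\partial_iF_j)\,\partial_j
$$

preserves $\mathbb F$ and has coefficients in $\mathbb F$. Its last coefficient is $\phi_{i+1}'(s_{i+1})\ne0$. Solving for $\partial_{i+1}$ completes the induction.

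Since $\phi(\Gamma v)=-\Gamma^{-T}X_0(v)$, Proposition 4.1 now gives

$$
\mathbb F=\mathbb R\bigl(s_1,\dots,s_\nu,\ e^{40s_i}\text{ for }\alpha_i=1\bigr).
$$

The $s_i$ are coordinates, and distinct exponentials are linearly independent over the polynomials. These generators are thus algebraically independent, and $\tau=\nu+q$.

Let $q=\nu$. The variables $z_i=e^{40s_i}-1-40s_i$ give the usual lifting

$$
\dot v=Jv-\Gamma^Tz+e_1u,\qquad \dot z_i=40(z_i+40s_i)(\Gamma\dot v)_i . \tag{4.2}
$$

It has order $2\nu$ and $\nu$ zero eigenvalues. Assertions 1 and 2 follow from Theorem 3.1 and Corollary 3.5. For assertion 3, Theorem 3.6(b) with the germs $40s_i$ gives the lower bound, and (4.2) is at distance zero from itself. Assertion 4 is Theorem 3.8 applied to (4.2). ∎

The realization in assertion 4 is explicit. Here $L=-e_1^T/41$, so we may take $L_0=e_1^T$. One adds the equation

$$
\dot\zeta=1600\,v_1\dot v_1-(\zeta-800v_1^2)
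$$

to (4.2) and subtracts $\zeta-800v_1^2$ from $\dot z_1$.

**Remark 4.3.** The defect cannot be read from steady states. If $\alpha_1=0$, the equilibrium for a constant input is $v=u(1,\dots,1)^T$, and the linearization there does not depend on $u$. These data are those of a linear circuit, yet each remaining diode forces a zero eigenvalue.

## 5. Conclusions

For stable systems with a QB realization, we have identified the least number of zero eigenvalues as $\tau-\rho$. The full $\mathcal H_2$-norm of [4] can be made finite, by a choice of realization and scaling, exactly when this number is zero. For the ladder used in [4], all $500$ zero eigenvalues are unavoidable, and every QB model with fewer than $1000$ states has infinite $\mathcal H_2$ error. The truncated norm therefore cannot be replaced by the full one on that example, although it becomes finite with $1001$ states.

These results concern exact realizations and infinite-horizon kernel norms. They do not limit the accuracy of reduced models in simulations, or the use of time-limited Gramians [16]. The realizations in Theorems 3.2 and 3.7 may have large order, and finding the least possible order remains open.

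## Appendix A. Proof of Theorem 3.2

### Moving the removable eigenvalues

Start from any QB realization, and take $\mathcal P\subset\mathcal G$ as in the proof of Theorem 3.1. Put $a=\dim\mathcal P$ and $b=\dim\mathcal G=a+\tau$. Choose

- $\varphi_1,\dots,\varphi_a\in\mathfrak p$ whose differentials at $0$ form a basis of $\mathcal P$;
- $\varphi_{a+1},\dots,\varphi_b\in\mathcal O$ whose differentials extend it to a basis of $\mathcal G$;
- linear forms $\varphi_{b+1},\dots,\varphi_n$ that extend it to a basis of all row vectors.

Let $G(x)$ have rows $d\varphi_i(x)$, and define polynomial vector fields

$$
Z_i=\frac{\operatorname{adj}G(x)\,e_i}{\det G(0)},\qquad
Z=\sum_{i\le a\ \text{or}\ i>b}\varphi_iZ_i .
$$

Every $\varphi_i$ in this sum vanishes at $0$. We claim that

$$
Z\psi\in\mathfrak p\qquad\text{for all }\psi\in\mathfrak p+\mathcal O. \tag{A.1}
$$

The terms with $i\le a$ contain the factor $\varphi_i\in\mathfrak p$. For $i>b$, the polynomial $\det G(0)\cdot Z_i\psi$ is the determinant of $G$ with row $i$ replaced by $d\psi$. This matrix has $b+1$ rows that are gradients of elements of $\mathfrak p+\mathcal O$. By Lemma 2.4 they are dependent over $K$, so the determinant lies in $\mathfrak p$. This proves (A.1).

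Replace the drift by $\widetilde X_0=X_0-\kappa Z$, keeping the input fields and the output. Induction on the length of $w$, using (A.1), gives

$$
\widetilde X_wh_j\in X_wh_j+\mathfrak p .
$$

Evaluation at $0$ shows that the new system realizes $S$.

Since $Z_i(0)=G(0)^{-1}e_i$, its linear part $\widetilde A$ satisfies

$$
G(0)\widetilde AG(0)^{-1}=G(0)AG(0)^{-1}-\kappa\operatorname{diag}(I_a,0_\tau,I_{n-b}).
$$

The right-hand side is block triangular, because $A$ preserves $\mathcal P$ and $\mathcal G$. Its middle block has characteristic polynomial $\lambda^\delta\det(\lambda I-J_{\min})$, and $J_{\min}$ is Hurwitz. For large $\kappa$, the two outer blocks are Hurwitz as well.

### Returning to QB form

We use the classical monomial lifting [7] with the stabilizing terms of [5, 13]. Consider a polynomial system with affine input fields, linear output and drift of degree at most $\ell+1$. Introduce states $z_\alpha$ for the monomials $x^\alpha$ with $1\le|\alpha|\le\ell$.

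The polynomial $X_0x^\alpha$ contains only monomials of degrees between $|\alpha|$ and $2\ell$. Write those of degree at most $\ell$ as single states, and the others as products of two states. For $k\ge1$, the polynomial $X_kx^\alpha$ contains only the degrees $|\alpha|-1$ and $|\alpha|$, so we write it as an affine function of $z$.

For each $|\alpha|\ge2$, fix a splitting $\alpha=\beta+\beta'$ with $\beta,\beta'\ne0$, and add

$$
-\mu\,(z_\alpha-z_\beta z_{\beta'})
$$

to $\dot z_\alpha$. The resulting system is QB, and its solution from zero is $z_\alpha=x^\alpha$. It is therefore equivalent to the polynomial system.

Ordered by degree, its linear part is block upper triangular. The first diagonal block is the linear part of the polynomial system, and each later block is a fixed matrix minus $\mu I$.

Apply this construction to the system with drift $\widetilde X_0$, and take $\mu$ large. Zero then has algebraic multiplicity $\delta$, and all other eigenvalues have negative real part. By Theorem 3.1, the geometric multiplicity is also $\delta$. ∎

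## Appendix B. Proof of Theorem 3.6(b)

We apply Section 2 to the realization $\Sigma_+$, with state $(\widehat x,x_e)$ and linear part $A=\operatorname{diag}(\widehat A,A_e)$. Let $\pi$ be the projection onto the first $r$ coordinates. Let $\widehat K\subset K$ be the field generated over $\mathbb R$ by $\widehat x_1,\dots,\widehat x_r$.

### Derivations that fix the reduced states

We first show that

$$
\operatorname{Der}(K/\widehat K)\subset\operatorname{span}_K\mathfrak g. \tag{B.1}
$$

The space $\mathfrak p+\mathbb R[\widehat x]$ is invariant, since the equation for $\widehat x$ does not involve $x_e$. Lemma 2.5(a) therefore gives

$$
\dim_K\operatorname{Der}(K/\widehat K)=\dim\mathcal N,\qquad\text{where }\mathcal N=\mathcal T\cap\ker\pi .
$$

The matrix $A$ preserves $\mathcal T$ and $\ker\pi$, and it is invertible on $\ker\pi$. Thus $\mathcal N=A\mathcal N$. By Lemma 2.5(b), $\mathcal N\subset\mathcal L\subset\mathcal T$, so $\mathcal N=\mathcal L\cap\ker\pi$.

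By Lemma 2.4, $\mathfrak g$ has rank $\dim\mathcal L$ over $K$. The same lemma applies to $\pi\mathfrak g$, with $M_k$ equal to minus the Jacobian of the $k$th vector field of $\widehat\Sigma$. Hence $\pi\mathfrak g$ has rank $\dim\pi\mathcal L$ over $K$.

The elements of $\operatorname{span}_K\mathfrak g$ that annihilate $\widehat x$ thus form a space of dimension

$$
\dim\mathcal L-\dim\pi\mathcal L=\dim\mathcal N .
$$

This space is contained in $\operatorname{Der}(K/\widehat K)$ and has the same dimension, which proves (B.1).

### The exponentials are algebraic over the reduced states

Since $\Sigma_+$ realizes $S$, the field $\mathbb F$ embeds in $K$, compatibly with the derivations $X_k$. Let $s,E\in K$ be the images of one pair $s_i,e^{s_i}$. Then $E\ne0$, and

$$
\partial E=E\,\partial s \tag{B.2}
$$

holds for $\partial=X_0,\dots,X_m$. The derivations satisfying (B.2) are closed under brackets and $K$-linear combinations. By (B.1), equation (B.2) holds for every $\partial\in\operatorname{Der}(K/\widehat K)$.

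If $E$ were transcendental over $\widehat K(s)$, one such derivation would have $\partial s=0$ and $\partial E=1$, contradicting (B.2). So $E$ has a minimal equation

$$
E^j+c_{j-1}E^{j-1}+\dots+c_0=0,\qquad c_l\in\widehat K(s),\quad c_0\ne0 .
$$

Suppose that $s$ were transcendental over $\widehat K$. Choose $\partial\in\operatorname{Der}(K/\widehat K)$ with $\partial s=1$, so that $\partial E=E$. Apply $\partial$ to the minimal equation and subtract $j$ times that equation. The result has degree below $j$ in $E$, so all its coefficients vanish. In particular,

$$
\frac{dc_0}{ds}=jc_0 .
$$

No nonzero rational function satisfies this equation, since differentiation lowers its degree. Hence $s$ is algebraic over $\widehat K$, and so is $E$.

The germs $s_i-s_i(0)$ are part of a local coordinate system for $S$. The $2q$ germs $s_i,e^{s_i}$ are therefore algebraically independent over $\mathbb R$. All their images are algebraic over $\widehat K$, so

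$$
2q\le\operatorname{trdeg}(\widehat K/\mathbb R)\le r .\qquad ∎
$$

## Appendix C. Proof of Theorem 3.7

Apply the monomial lifting of Appendix A, with degree $\ell$ and $\mu=0$, to any QB realization of $S$. Let $A,H,N_k,B,C$ be the resulting matrices, and put

$$
\mathcal Z_j=\{z:z_\alpha=0\text{ for }|\alpha|>j\}.
$$

By construction, the range of $B$ lies in $\mathcal Z_1$, and

$$
A\mathcal Z_j\subset\mathcal Z_j,\qquad N_k\mathcal Z_j\subset\mathcal Z_{j+1},\qquad
H(\mathcal Z_j\otimes\mathcal Z_{j'})=0\quad\text{if }j+j'\le\ell .
$$

By induction, for $i\le\ell$ the columns of $g_i$ lie in $\mathcal Z_i$, and every tree containing a node with two children contributes zero. The remaining columns of $f_i$ are

$$
Ce^{At_i}N_{k_i}\cdots N_{k_2}e^{At_1}Be_{k_1}. \tag{C.1}
$$

These are kernels of a Carleman bilinearization [17, Ch. 3]. We check that they can be computed from $S$ itself.

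For any system (1.1), consider the polynomials $\varphi$ of degree at most $\ell$ without constant term. Let $\mathbf A\varphi$ and $\mathbf N_k\varphi$ be the parts of degrees $1,\dots,\ell$ of $X_0\varphi$ and $X_k\varphi$. Put $\mathbf b_k\varphi=(X_k\varphi)(0)$, and let $\mathbf h$ be the Taylor polynomial of $h$ of degree $\ell$. For $i\le\ell$ and $k_1,\dots,k_i\ge1$,

$$
\mathbf b_{k_1}\mathbf A^{j_1}\mathbf N_{k_2}\cdots\mathbf N_{k_i}\mathbf A^{j_i}\mathbf h
=\bigl(X_{k_1}X_0^{j_1}X_{k_2}\cdots X_{k_i}X_0^{j_i}h\bigr)(0).
$$

Indeed, discarded constants are annihilated by the next derivation. Discarded terms of order above $\ell$ cannot contribute at $0$, because $X_0$ does not lower the order of vanishing and each of the $i$ input fields lowers it by at most one.

The entire function

$$
\mathbf b_{k_1}e^{t_1\mathbf A}\mathbf N_{k_2}\cdots\mathbf N_{k_i}e^{t_i\mathbf A}\mathbf h
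$$

thus has the same Taylor coefficients for all equivalent systems. For the QB realization we started from, it equals (C.1).

For $S$, the operator $\mathbf A$ is block triangular by degree, and its eigenvalues are sums of between $1$ and $\ell$ eigenvalues of $J$. It is therefore Hurwitz. Hence (C.1) decays exponentially in $t_1+\dots+t_i$ and is square integrable. ∎
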